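# An Exact Condition for Consistent Wavelet Deconvolution of Ergodic Processes with Heteroscedastic Severely Ill-Posed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent variables observed with normal or Cauchy errors of unequal scales, a divergent series decides whether consistent deconvolution is possible. We solve this problem when the unobserved variables form an arbitrary stationary ergodic process. The errors are independent, have known laws, and satisfy two-sided severely ill-posed bounds and a weak moment condition. We prove that the law of $d$ consecutive variables can be estimated consistently for all such processes if and only if the noise scales satisfy a weighted form of Wiener's lemma. When they do, a wavelet density estimator is consistent almost surely and in mean $L^p$ risk ($1\le p<\infty$), provided the density lies in a known totally bounded subset of $L^p$. When they do not, no estimator is consistent even in probability. The condition is made explicit in several cases, and an example shows that negative weights in the estimator can be indispensable.

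**Key words:** Consistency, deconvolution, ergodic process, heteroscedastic error, wavelet, Wiener's lemma.

## 1. Introduction

The first question about a deconvolution model is whether it admits a consistent estimator. For independent and identically distributed (i.i.d.) observations this is well understood, see Devroye [1] and Meister [2]. Measurements of a time series, however, are dependent, and their accuracy often changes with time. We therefore consider

$$Y_l=X_l+\varepsilon_l,\qquad l=1,2,\dots \tag{1.1}$$

where $X=(X_l)$ is a real, strictly stationary and ergodic process with unknown law. The errors $\varepsilon_l$ are independent of each other and of $X$, and their laws are known. For fixed $d\ge1$, write $\mathbf X_l:=(X_l,\dots,X_{l+d-1})$. From $Y_1,\dots,Y_n$ we wish to estimate the law of $\mathbf X_1$, or its density $f_X$ when it has one.

Put $f^{\rm ft}_{\varepsilon_l}(t):=Ee^{-\mathrm it\varepsilon_l}$. The notation $A\lesssim B$ means $A\le CB$ with a constant $C$ independent of the running variables. Our positive results assume that the noise is severely ill-posed with known scales $\sigma_l\ge0$, that is,

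$$|f^{\rm ft}_{\varepsilon_l}(t)|\gtrsim\exp\{-c_0|\sigma_lt|^\gamma\},\qquad t\in\mathbb R,\ l\ge1, \tag{1.2}$$

for some $c_0,\gamma>0$. Our impossibility result assumes that, for some $c_1,\kappa>0$,

$$|f^{\rm ft}_{\varepsilon_l}(t)|\lesssim\exp\{-c_1|\sigma_lt|^\gamma\},\qquad E|\varepsilon_l|^\kappa\lesssim(1+\sigma_l)^\kappa. \tag{1.3}$$

We also allow $\sigma_l=\infty$, which means that $Y_l$ is not recorded. Nothing is assumed about $\varepsilon_l$ in that case.

**Example 1.1.** Normal errors $N(0,\sigma_l^2)$ satisfy (1.2) and (1.3) with $\gamma=2$. Cauchy errors with scales $\sigma_l$ satisfy them with $\gamma=1$. In both cases one may take $\kappa=1/2$.

For i.i.d. $X_l$ and symmetric stable errors of index $\gamma\ge1$, Delaigle & Meister [3, Theorem 3.3] proved that the marginal density can be estimated consistently in $L^2$ if and only if

$$\sum_{l\ge1}\exp\{-c\sigma_l^\gamma\}=\infty\quad\text{for every }c>0. \tag{1.4}$$

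Rates for wavelet estimators with heteroscedastic errors were obtained in [4] and [5]. Zeng & Wang [6], whose paper is our starting point, dropped the smoothness assumptions. Under (1.2) and a tail condition, they proved mean $L^p$ consistency of a truncated Meyer wavelet estimator with weights proportional to $\exp\{-c_0\sigma_l^{2\gamma}\}$. Their argument needs the sum of these numbers to diverge.

All these papers require independent $X_l$. Deconvolution of dependent sequences has been studied with identically distributed errors and quantitative restrictions on the dependence, see [7]-[9]. To our knowledge, no counterpart of (1.4) is known for general ergodic processes.

For such processes it matters at which times the accurate observations are made. To describe this, let $\mathbb T=\mathbb R/2\pi\mathbb Z$, identified with $(-\pi,\pi]$. For a finite complex Borel measure $\lambda$ on $\mathbb T$, put $\lambda^{\rm ft}(l):=\int e^{-\mathrm il\theta}d\lambda(\theta)$.

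**Definition 1.1.** A sequence $w=(w_l)_{l\ge1}$ in $[0,1]$ is a *Wiener weight* if, for every such $\lambda$,

$$\sum_{l\ge1}w_l|\lambda^{\rm ft}(l)|^2<\infty\quad\Longrightarrow\quad\lambda(\{0\})=0.$$

Wiener's lemma shows that $w_l\equiv1$ has this property. With

$$w_l(c):=\exp\{-c(\sigma_l^\gamma+\dots+\sigma_{l+d-1}^\gamma)\},$$

our condition is

$$w(c)\ \text{is a Wiener weight for every }c>0. \tag{$W_d$}$$

Testing $(W_1)$ only on the point mass $\lambda=\delta_0$ gives exactly (1.4).

**Example 1.2.** Suppose that $X_l$ is observed without error for $l\in S$ and is not recorded otherwise. A square summable sequence is the transform of an $L^2$ function. Hence $(W_1)$ says that no complex measure with an atom at $0$ has a transform vanishing on $S$. For positive measures, this is the van der Corput property of Kamae & Mendès France [10].

The condition holds for every set containing arbitrarily long intervals, however sparse it is (see the proof of Theorem 3.2). It fails for $S=\{l:\operatorname{dist}(l\sqrt2,\mathbb Z)\ge\epsilon\}$, although this set has density $1-2\epsilon$. To see this, take $\lambda^{\rm ft}(l)=g(l\sqrt2)$, where $g\ge0$ is a smooth 1-periodic bump supported within distance $\epsilon$ of the integers.

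This paper shows that, under (1.2) and (1.3), condition $(W_d)$ is necessary and sufficient for consistent estimation of the law of $\mathbf X_1$ over all stationary ergodic processes (Theorem 3.1). The same holds for $L^p$ estimation of densities in known totally bounded classes. Some restriction on the densities is unavoidable, by a theorem of Adams & Nobel [11].

We then reduce the condition to explicit series in three cases (Theorems 3.2 and 3.3):

1) all finite-dimensional laws are to be estimated;
2) the scales are nondecreasing, or satisfy $\sigma_{l+1}\lesssim1+\sigma_l$;
3) $d=1$ and the scales are independent, stochastically nondecreasing random variables.

In the last case, unknown dependence has the effect of adding $\ln n$ to the variance factor $\exp\{c\sigma_l^\gamma\}$ of each observation. Finally, Theorem 3.4 gives a model in which our coefficient estimators are consistent and all those with nonnegative weights are not.

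## 2. Wavelet Estimator

This section constructs the estimator and collects the lemmas. Let $\varphi$ be Meyer's scaling function. It is a real Schwartz function, and $\varphi^{\rm ft}(t):=\int\varphi(x)e^{-\mathrm itx}dx$ is supported in $[-4\pi/3,4\pi/3]$. Put $\varphi_{jk}(x):=2^{j/2}\varphi(2^jx-k)$. For $j\ge0$ and $k\in\mathbb Z^d$, let $\Phi_{jk}(x):=\prod_{i=1}^d\varphi_{jk_i}(x_i)$ and $|k|:=\max_i|k_i|$. Define

$$P_jg:=\sum_{k\in\mathbb Z^d}\langle g,\Phi_{jk}\rangle\Phi_{jk},\qquad Q_jg:=\sum_{|k|\le4^j}\langle g,\Phi_{jk}\rangle\Phi_{jk}.$$

It is classical that $\|P_jg-g\|_p\to0$ for $1\le p\le\infty$ when $g$ is continuous with compact support [12].

**Lemma 2.1.** Let $1\le p<\infty$ and let $\mathcal F\subseteq L^p(\mathbb R^d)$ be totally bounded. Then $\sup_{g\in\mathcal F}\|Q_jg-g\|_p\to0$. Moreover, the linear span of the $\Phi_{jk}$ is dense in $C_0(\mathbb R^d)$.

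**Proof.** The kernel of $Q_j$ is dominated by $\sum_k|\Phi_{jk}(x)\Phi_{jk}(y)|$, whose integral in either variable is uniformly bounded. So the $Q_j$ are uniformly bounded on $L^p$.

Let $g$ be continuous with compact support. For large $j$ and $|k|>4^j$, one has $|\langle g,\Phi_{jk}\rangle|\lesssim2^{jd/2}|k|^{-2d}$. Thus $\|P_jg-Q_jg\|_p\lesssim2^{-jd}$, and $Q_jg\to g$ in $L^p$ for $1\le p\le\infty$. Both claims follow by approximation. □

The next lemma turns Definition 1.1 into averaging weights. Its duality argument is of the kind used for peak sets by Bishop [13] and for van der Corput sets. For a finitely supported sequence $a$, write $A(\theta):=\sum_la_le^{-\mathrm il\theta}$. We always require $a_l=0$ when $w_l=0$, and omit such terms from sums.

**Lemma 2.2.** The following are equivalent.

(i) $w$ is a Wiener weight.

(ii) For all $\delta,\eta\in(0,1]$, there is a real finitely supported sequence $a$ with

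$$A(0)=1,\qquad\|A\|_\infty\le2,\qquad\sup_{\delta\le|\theta|\le\pi}|A(\theta)|\le\eta,\qquad\sum_l\frac{a_l^2}{w_l}\le\eta^2. \tag{2.1}$$

(iii) There are finitely supported sequences $a^{(m)}$ such that $\sum_l|a_l^{(m)}|^2/w_l\to0$, and their polynomials $A_m$ are uniformly bounded and converge pointwise to the indicator of $\{0\}$.

**Proof.** Clearly (ii) implies (iii). Under (iii), dominated convergence gives

$$\lambda(\{0\})=\lim_m\int A_m\,d\lambda=\lim_m\sum_la_l^{(m)}\lambda^{\rm ft}(l).$$

By the Cauchy-Schwarz inequality, this limit is zero if $\sum_lw_l|\lambda^{\rm ft}(l)|^2<\infty$. So (iii) implies (i).

Assume (i). Choose an even continuous function $\Delta$ on $\mathbb T$ with $\eta/2\le\Delta\le1$, $\Delta(0)=1$, and $\Delta(\theta)=\eta/2$ for $|\theta|\ge\delta$. On complex finitely supported sequences, define the norm

$$\|a\|_*:=\max\Big\{\|A/\Delta\|_\infty,\ \frac2\eta\Big(\sum_l|a_l|^2/w_l\Big)^{1/2}\Big\}.$$

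If some $a$ has $A(0)=1$ and $\|a\|_*\le2$, then $\operatorname{Re}a$ satisfies (2.1), because its polynomial is $(A(\theta)+\overline{A(-\theta)})/2$.

Otherwise $|A(0)|\le\|a\|_*/2$ for all $a$. The Hahn-Banach theorem in $C(\mathbb T)\times\ell^2$ then gives a measure $\mu$ with total variation $\|\mu\|\le1/2$ and a sequence $b\in\ell^2$ such that

$$A(0)=\int A\Delta^{-1}d\mu+\sum_la_lb_lw_l^{-1/2}\quad\text{for all }a.$$

Put $\lambda:=\delta_0-\Delta^{-1}\mu$. Taking unit vectors for $a$, one finds $\lambda^{\rm ft}(l)=b_lw_l^{-1/2}$ whenever $w_l>0$. Hence $\sum_lw_l|\lambda^{\rm ft}(l)|^2<\infty$. But $|\lambda(\{0\})|=|1-\mu(\{0\})|\ge1/2$, which contradicts (i). □

Assume $(W_d)$ and set $N_1:=1$. Given $N_m$, let $a^{(m)}$ solve (2.1) with

$$w=w(m),\qquad\delta=1/N_m,\qquad\eta=2^{-m}. \tag{2.2}$$

To be definite, take the shortest interval $[1,L]$ that supports a solution, and minimize $\sum_la_l^2/w_l$ there. This is a convex problem. Let $N_{m+1}$ be the smallest integer not less than $\max\{2N_m,L+d-1\}$ for which

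$$|A_m(\theta)-1|\le2^{-m}\quad\text{when }|\theta|\le1/N_{m+1}. \tag{2.3}$$

These weights satisfy a pointwise ergodic theorem. We prove it by comparing Fourier multipliers, a method familiar from Bourgain [14].

**Lemma 2.3.** If $(\xi_l)$ is stationary and ergodic with $E\xi_1^2<\infty$, then $\sum_la_l^{(m)}\xi_l\to E\xi_1$ almost surely and in mean square.

**Proof.** Let $D_m(\theta):=N_m^{-1}\sum_{l=1}^{N_m}e^{-\mathrm il\theta}$. Then $|D_m(\theta)-1|\le N_m|\theta|$ and $|D_m(\theta)|\le\pi/(N_m|\theta|)$.

Fix $\theta\ne0$, and let $r\ge0$ be the number of indices $m$ with $N_m|\theta|\le1$. By (2.1)-(2.3) and $N_{m+1}\ge2N_m$,

$$|A_m(\theta)-D_m(\theta)|\le\begin{cases}2^{-m}+2^{m-r},&m<r;\\3,&m=r;\\2^{-m}+\pi2^{r+1-m},&m>r.\end{cases}$$

Also $A_m(0)=D_m(0)$. Hence $\sum_m|A_m-D_m|^2$ is bounded on $\mathbb T$.

Let $\rho$ be the finite positive measure with $E\xi_l\xi_{l'}=\rho^{\rm ft}(l-l')$. Then

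$$E\sum_m\Big|\sum_la_l^{(m)}\xi_l-\frac1{N_m}\sum_{l=1}^{N_m}\xi_l\Big|^2=\int\sum_m|A_m-D_m|^2d\rho<\infty.$$

So the differences tend to zero almost surely and in mean square. The ergodic theorems of Birkhoff and von Neumann finish the proof. □

Under (1.2), for $\sigma_l<\infty$ and $k\in\mathbb Z$, define the real function

$$(\mathcal K_l\varphi_{jk})(y):=\frac{2^{j/2}}{2\pi}\int_{\mathbb R}e^{\mathrm it(2^jy-k)}\frac{\varphi^{\rm ft}(t)}{f^{\rm ft}_{\varepsilon_l}(-2^jt)}\,dt.$$

For $k\in\mathbb Z^d$ and $N_{m+1}\le n<N_{m+2}$, put

$$Z_{l,jk}:=\prod_{i=1}^d(\mathcal K_{l+i-1}\varphi_{jk_i})(Y_{l+i-1}),\qquad\hat\alpha_{jk}:=\sum_la_l^{(m)}Z_{l,jk},\qquad\hat f_{n,j}:=\sum_{|k|\le4^j}\hat\alpha_{jk}\Phi_{jk}. \tag{2.4}$$

Only the first $n$ observations and their error laws enter (2.4). For $d=1$, it has the form of the estimator in [6], with different weights.

Let $\mathcal F$ be a known totally bounded subset of $L^p(\mathbb R^d)$. By Lemma 2.1, there are positive numbers $\omega_j$ decreasing to zero with $\sup_{g\in\mathcal F}\|Q_jg-g\|_p\le\omega_j$. Our estimator is

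$$\hat f_n:=\hat f_{n,\hat\jmath},\qquad\hat\jmath:=\max\{j\le n:\ \|\hat f_{n,j}-\hat f_{n,i}\|_p\le3\omega_i\ \text{for all }0\le i\le j\}. \tag{2.5}$$

The index $j=0$ always qualifies. A related rule, based on known variation bounds, was used for histograms by Nobel, Morvai & Kulkarni [15].

**Lemma 2.4.** Assume (1.2) and $(W_d)$. For every stationary ergodic $X$ and fixed $j,k$, one has $\hat\alpha_{jk}\to\alpha_{jk}:=E\Phi_{jk}(\mathbf X_1)$ almost surely and in mean square.

**Proof.** Fourier inversion gives $E(\mathcal K_l\varphi_{jk})(x+\varepsilon_l)=\varphi_{jk}(x)$. Thus $R_l:=Z_{l,jk}-\Phi_{jk}(\mathbf X_l)$ is centered conditionally on $X$. Moreover, $R_l$ and $R_{l'}$ are conditionally independent when $|l-l'|\ge d$.

By (1.2), there is a constant $C_j$ such that $Z_{l,jk}^2\le C_j/w_l(m)$ for all $m\ge2c_0(2^{j+2}\pi/3)^\gamma$. For these $m$,

$$E\Big|\sum_la_l^{(m)}R_l\Big|^2\le(2d-1)C_j\sum_l\frac{(a_l^{(m)})^2}{w_l(m)}\le(2d-1)C_j4^{-m}.$$

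The right side is summable in $m$. It remains to apply Lemma 2.3 to $\xi_l=\Phi_{jk}(\mathbf X_l)$. □

For the converse we need two classical results. Two measures are called equivalent if they have the same null sets.

**Lemma 2.5** (see [16, Chapter 2]).

(i) (Kakutani) Two countable product measures are equivalent if their factors are pairwise equivalent and the squared Hellinger distances between the factors have a finite sum.

(ii) (Cameron-Martin) Let $G=(G_l)_{l\in\mathbb Z}$ be a centered Gaussian sequence and $v\in\mathbb R^{\mathbb Z}$. If $(\sum_la_lv_l)^2\lesssim\operatorname{Var}(\sum_la_lG_l)$ for all real finitely supported $a$, then $G$ and $G+v$ have equivalent laws.

The last lemma hides a sequence $u$ in the process $X$, so that the data carry information about $u_l$ only with probability of order at most $w_l(c)$. Let $g_0(x):=1/(\pi(1+x^2))$.

**Lemma 2.6.** Assume (1.3) and fix $c>0$. There is a nonzero real Schwartz function $h$, and for each $u\in[-\frac12,\frac12]^{\mathbb Z}$ a law for $X$ depending measurably on $u$, with the following properties.

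(i) If $u$ is drawn from a stationary ergodic process, then $X$ is stationary and ergodic, and $\mathbf X_1$ has the density

$$f_\vartheta(x):=\prod_{i=1}^dg_0(x_i)+\vartheta d^{-d}\prod_{i=1}^dh(x_i),\qquad\vartheta=Eu_1. \tag{2.6}$$

(ii) Let $\mathbb P_u$ be the law of the whole sequence of recorded observations for fixed $u$. If $\sum_{l\ge1}w_l(c)(u_l-u_l')^2<\infty$, then $\mathbb P_u$ and $\mathbb P_{u'}$ are equivalent.

**Proof.** Choose $T$ with $\min\{1/2,\kappa\}c_1T^\gamma>c$. As in the lower bounds of [3], we perturb the Cauchy density at high frequencies. Take a nonzero real Schwartz function $h$ with $h^{\rm ft}=0$ on $[-T,T]$ and $|h|\le g_0/2$. In particular, $\int h=0$.

For $\sigma_l<\infty$, put $q_l(y):=Eg_0(y-\varepsilon_l)$, $h_l(y):=Eh(y-\varepsilon_l)$ and $\pi_l:=\|h_l\|_1$. Set $\pi_l:=0$ when $\sigma_l=\infty$ or $l\le0$. Split the integral of $|h_l|$ at $|y|=M$. The Plancherel formula, Markov's inequality and (1.3) give

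$$\pi_l\lesssim M^{1/2}\exp\{-c_1(T\sigma_l)^\gamma\}+M^{-\kappa}(1+\sigma_l)^\kappa.$$

With $M=\exp\{c_1(T\sigma_l)^\gamma\}$, this yields $\pi_l\lesssim\exp\{-c\sigma_l^\gamma\}$. Therefore

$$\pi_l\pi_{l+1}\cdots\pi_{l+d-1}\lesssim w_l(c),\qquad l\ge1. \tag{2.7}$$

Given $u$, draw independent vectors $\zeta_l=(\zeta_{l,0},\dots,\zeta_{l,d-1})\in\{-1,1\}^d$, $l\in\mathbb Z$, with

$$P(\zeta_l=e)=2^{-d}(1+u_le_0e_1\cdots e_{d-1}). \tag{2.8}$$

Every proper subfamily of the coordinates of $\zeta_l$ is uniformly distributed, whatever $u_l$ is. This is the usual parity scheme for secret sharing. Attach the sign $\zeta_{l,i}$ to the time $l+i$, and let $V_l:=d^{-1}\sum_{i=0}^{d-1}\zeta_{l-i,i}$ be the average of the signs attached to time $l$. Given all the signs, draw the $X_l$ independently with densities $g_0+V_lh$.

(i) The process $X$ can be written as a stationary function of $u$ and an independent i.i.d. sequence. The product of an ergodic process and an i.i.d. process is ergodic, so $X$ is ergodic.

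The density of $\mathbf X_1$ is $E\prod_{i=1}^d(g_0(x_i)+V_ih(x_i))$. Expanding it produces products of at most $d$ distinct signs. Given $u$, such a nonempty product has mean zero unless it consists of all coordinates of one vector $\zeta_l$. This happens only for $l=1$, where the mean is $u_1$. This proves (2.6).

(ii) Given the signs, the recorded $Y_l$ are independent with densities

$$q_l+V_lh_l=(q_l-|h_l|)+(|h_l|+V_lh_l).$$

Both terms are nonnegative. The first has mass $1-\pi_l$ and does not involve $V_l$, and the second has mass $\pi_l$.

So the data can be generated as follows. Declare each time $l$ *open* with probability $\pi_l$, independently of everything else. Draw $Y_l$ from the normalized second term if $l$ is open, and from the normalized first term otherwise. In this way the observations arise from the set of open times and the signs attached to them, through a Markov kernel that does not depend on $u$.

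Let $J$ be the set of $l$ for which $l,\dots,l+d-1$ are all open. By (2.7), $\sum_{l\in J}(u_l-u_l')^2$ has finite expectation, so it is almost surely finite. Condition on the set of open times. The visible parts of the vectors $\zeta_l$ are independent, and for $l\notin J$ their laws do not depend on $u$. For $l\in J$, the laws (2.8) under $u$ and $u'$ are equivalent, with squared Hellinger distance at most $(u_l-u_l')^2$.

By Lemma 2.5(i), the conditional laws of the visible signs are equivalent. Integrating over the open times and applying the kernel preserves equivalence. □

## 3. Main Results

We first prove the characterization, and then turn to its explicit forms.

**Theorem 3.1.** Fix $d\ge1$ in model (1.1).

(a) Assume (1.2) and $(W_d)$. There are probability measures $\hat\nu_n$, computed from the first $n$ observations, that almost surely converge weakly to the law of $\mathbf X_1$ for every stationary ergodic $X$. If in addition $1\le p<\infty$ and $\mathbf X_1$ has a density $f_X$ in the totally bounded set $\mathcal F\subseteq L^p(\mathbb R^d)$, then the estimator (2.5) satisfies

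$$\|\hat f_n-f_X\|_p\to0\ \text{ almost surely},\qquad\lim_{n\to\infty}E\|\hat f_n-f_X\|_p=0.$$

(b) Assume (1.3), and suppose that $(W_d)$ fails. Then there is a segment $\mathcal F_0=\{f_\vartheta:|\vartheta|\le1/2\}$ of smooth densities, compact in every $L^p$, such that no estimator of $\vartheta$ is consistent in probability for all stationary ergodic $X$ with $f_X\in\mathcal F_0$. Consequently, over these processes, no estimator of the law of $\mathbf X_1$ is consistent in probability for the weak topology, and no estimator of $f_X$ is consistent in probability for any $L^p$ norm.

**Proof.** (a) We begin with the density. By Lemma 2.4, for each fixed $j$,

$$\|\hat f_{n,j}-Q_jf_X\|_p\to0\quad\text{almost surely and in mean}. \tag{3.1}$$

Fix $J$. For $i\le J$, one has $\|Q_Jf_X-Q_if_X\|_p\le2\omega_i$. Hence, almost surely, $J$ qualifies in (2.5) for all large $n$. Then $\hat\jmath\ge J$, and

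$$\|\hat f_n-f_X\|_p\le4\omega_J+\|\hat f_{n,J}-Q_Jf_X\|_p. \tag{3.2}$$

Letting $n\to\infty$ and then $J\to\infty$ proves almost sure convergence. For $J=0$, inequality (3.2) always holds. Together with (3.1), it shows that the losses are uniformly integrable, so they also converge in mean.

For the law $\nu$ of $\mathbf X_1$, enumerate the functions $\Phi_{jk}$ as $g_1,g_2,\dots$, and the corresponding $\hat\alpha_{jk}$ as $\hat g_1,\hat g_2,\dots$. For a probability measure $\nu'$, put

$$L_n(\nu'):=\sum_{r\ge1}2^{-r}\min\Big\{1,\Big|\int g_r\,d\nu'-\hat g_r\Big|\Big\}.$$

Define $L(\nu')$ in the same way, with $\int g_r\,d\nu$ in place of $\hat g_r$. By Lemma 2.4, $\sup_{\nu'}|L_n(\nu')-L(\nu')|\le L_n(\nu)\to0$ almost surely.

Fix a weakly dense sequence of probability measures, and let $\hat\nu_n$ be the first minimizer of $L_n$ among its first $n$ terms. Since $L$ is weakly continuous and $L(\nu)=0$, it follows that $L(\hat\nu_n)\to0$ almost surely. By Lemma 2.1, $\int g\,d\hat\nu_n\to\int g\,d\nu$ for all $g\in C_0(\mathbb R^d)$. This is weak convergence, because $\nu$ is a probability measure.

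(b) Choose $c>0$ and $\lambda$ with

$$\lambda(\{0\})=1,\qquad\sum_{l\ge1}w_l(c)|\lambda^{\rm ft}(l)|^2<\infty. \tag{3.3}$$

Replacing $\lambda(B)$ by $(\lambda(B)+\overline{\lambda(-B)})/2$ replaces $\lambda^{\rm ft}$ by its real part and preserves (3.3). So we may assume that $b_l:=\lambda^{\rm ft}(l)$ is real for all $l\in\mathbb Z$. The sequence $b$ is bounded, and $n^{-1}\sum_{l\le n}b_l\to\lambda(\{0\})=1$ by dominated convergence. Since $|\sin x-x|\le|x|^3/6$, we can fix a small $t>0$ with

$$\liminf_{n\to\infty}\frac1n\sum_{l=1}^n\sin(tb_l)>0. \tag{3.4}$$

Put $\mu:=\delta_0-\lambda$. Its total variation measure $|\mu|$ is symmetric, so there is a real centered stationary Gaussian sequence $G$ with spectral measure $|\mu|$. For real finitely supported $a$,

$$\Big|\sum_la_l(1-b_l)\Big|^2=\Big|\int A\,d\mu\Big|^2\le\|\mu\|\int|A|^2d|\mu|=\|\mu\|\operatorname{Var}\Big(\sum_la_lG_l\Big).$$

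By Lemma 2.5(ii), $G+t(1-b)$ and $G$ have equivalent laws. Adding $tb$ to both, we see that

$$(G_l+t)_{l\in\mathbb Z}\ \text{ and }\ (G_l+tb_l)_{l\in\mathbb Z}\ \text{ have equivalent laws}. \tag{3.5}$$

Take the family (2.6) for this $c$, and suppose that $\hat\vartheta_n$ is consistent in probability for all stationary ergodic $X$ with $f_X\in\mathcal F_0$. Let $u$ be any stationary process with values in $[-\frac12,\frac12]$, and generate the data from $\mathbb P_u$. Apply Lemma 2.6(i) to each ergodic component of $u$, and integrate over the components. This gives

$$\hat\vartheta_n\to\lim_{N\to\infty}\frac1N\sum_{l=1}^Nu_l\quad\text{in probability}. \tag{3.6}$$

For $z\in\mathbb R^{\mathbb Z}$, write $u(z):=(\frac12\sin z_l)_l$. Let $M(z)$ be the limit in (3.6) for $u=u(z)$, when it exists. Choose a subsequence along which (3.6) holds almost surely for both $u(G)$ and $u(G+t)$. Let $\Theta$ be the upper limit of $\hat\vartheta_n$ along this subsequence. It is a measurable function of the observations. The Borel set

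$$\mathcal G:=\{z:\ M(z)\text{ exists and }\mathbb P_{u(z)}(\Theta=M(z))=1\}$$

almost surely contains $G$ and $G+t$. By (3.5), it almost surely contains $G+tb$ as well.

For every $z$, one has $|u(z+tb)_l-u(z)_l|\le t|b_l|$. By (3.3) and Lemma 2.6(ii), the measures $\mathbb P_{u(z)}$ and $\mathbb P_{u(z+tb)}$ are equivalent. Hence $M(G+tb)=M(G)$ almost surely.

Now take expectations. Since $G_l$ is centered normal with variance $\|\mu\|$, bounded convergence gives

$$0=EM(G)=EM(G+tb)=\frac12e^{-\|\mu\|/2}\lim_{n\to\infty}\frac1n\sum_{l=1}^n\sin(tb_l).$$

This contradicts (3.4).

Finally, $\int f_\vartheta(x)\prod_ih(x_i)\,dx$ is a nonconstant affine function of $\vartheta$. Integration against $\prod_ih(x_i)$ is continuous both for weak convergence and in each $L^p$. So a consistent estimator of the law or of the density would give one of $\vartheta$. □

**Remark 3.1.** Under (1.2) and (1.3), Theorem 3.1 shows that if the law of $\mathbf X_1$ can be estimated in probability for all ergodic processes, then it can be estimated almost surely. In the setting of Example 1.2, it identifies the sets of sampling times from which the marginal law of every ergodic process can be learned.

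**Remark 3.2.** The class $\mathcal F$ cannot be replaced by all densities. Even for exact data, no procedure consistently estimates the marginal density of every stationary ergodic process that has one [11]. On the other hand, no particular order of smoothness is required, since $\omega_j$ may decrease arbitrarily slowly.

**Theorem 3.2.** (a) Condition $(W_d)$ holds for every $d$ if and only if

$$\sum_{l\ge1}\exp\{-c(\sigma_l^\gamma+\dots+\sigma_{l+d-1}^\gamma)\}=\infty\quad\text{for all }c>0\text{ and }d\ge1. \tag{3.7}$$

Thus, under (1.2) and (1.3), all finite-dimensional laws of every stationary ergodic process can be estimated consistently if and only if (3.7) holds.

(b) Suppose that the $\sigma_l$ are finite, and either are nondecreasing or satisfy $\sigma_{l+1}\lesssim1+\sigma_l$. Then each $(W_d)$ is equivalent to (1.4).

**Proof.** We first show that $w$ is a Wiener weight whenever $\sum_l\min_{0\le i<L}w_{l+i}=\infty$ for every $L$. Let $\lambda(\{0\})=1$. By dominated convergence, for some $L$ and all $l$,

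$$\Big|\frac1L\sum_{i=0}^{L-1}\lambda^{\rm ft}(l+i)-1\Big|\le\int_{\theta\ne0}\Big|\frac1L\sum_{r=0}^{L-1}e^{-\mathrm ir\theta}\Big|\,d|\lambda|(\theta)\le\frac12.$$

So any $L$ consecutive integers include one at which $|\lambda^{\rm ft}|\ge1/2$. It follows that

$$4L\sum_lw_l|\lambda^{\rm ft}(l)|^2\ge\sum_l\min_{0\le i<L}w_{l+i}=\infty.$$

(a) The number $\min_{0\le i<L}w_{l+i}(c)$ is at least the $l$-th term of (3.7) with $d+L-1$ in place of $d$. Hence (3.7) implies every $(W_d)$. For the converse, take $\lambda=\delta_0$.

(b) The sum $\sigma_l^\gamma+\dots+\sigma_{l+d-1}^\gamma$ is at most $d\sigma_{l+d-1}^\gamma$ in the first case, and at most $C_d(1+\sigma_l^\gamma)$ in the second. So (1.4) implies (3.7). Conversely, $(W_d)$ with $\lambda=\delta_0$ implies (1.4). □

For irregular scales, $(W_1)$ is stronger than (1.4). The next theorem measures the difference when the scales are random. Here Theorem 3.1 is applied conditionally on the scales, which are observed and independent of $X$. The proof adapts the dichotomy between equidistribution and the Sidon property for random sets of integers, see [14] and Kahane & Katznelson [17].

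**Theorem 3.3.** Let $\sigma_1,\sigma_2,\dots$ be independent random variables in $[0,\infty]$ such that $P(\sigma_l\le x)$ is nonincreasing in $l$ for each $x$. If

$$\sup_{n\ge3}\ \sum_{l=1}^nE\,\frac1{\exp\{c\sigma_l^\gamma\}+\ln n}=\infty\quad\text{for every }c>0, \tag{3.8}$$

then $(W_1)$ holds almost surely. Otherwise $(W_1)$ fails almost surely.

**Proof.** Fix $c$ and write $w_l=w_l(c)$. Put

$$b_{nl}:=\min\{w_l,1/\ln n\},\qquad v_{nl}:=Eb_{nl},\qquad B_n:=\sum_{l\le n}v_{nl}.$$

The sum in (3.8) lies between $B_n/2$ and $B_n$.

Suppose first that $B_n\to\infty$ along a subsequence, to which we restrict $n$. Let $U_n(\theta):=\sum_{l\le n}(b_{nl}-v_{nl})e^{-\mathrm il\theta}$. Its terms are independent and bounded by $1/\ln n$, and their variances add up to at most $B_n/\ln n$. Apply Bernstein's inequality to the real and imaginary parts at $n^2$ equally spaced points, and use $\|U_n'\|_\infty\le n^2$. For $0<\eta\le1$, this gives

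$$P(\|U_n\|_\infty>2\eta B_n+\pi)\le4n^{2-\eta^2B_n/4}.$$

By the Borel-Cantelli lemma, $\|U_n\|_\infty=o(B_n)$ almost surely.

Since $v_{nl}$ is nonincreasing in $l$, summation by parts gives $|\sum_{l\le n}v_{nl}e^{-\mathrm il\theta}|\le\pi/|\theta|$. So the polynomials with coefficients $a_l=b_{nl}/B_n$, $l\le n$, are uniformly bounded and converge pointwise to the indicator of $\{0\}$. Also $\sum_la_l^2/w_l\le B_n^{-2}\sum_{l\le n}b_{nl}\to0$. By Lemma 2.2, $w(c)$ is almost surely a Wiener weight. It suffices to consider integer $c$, so (3.8) implies $(W_1)$ almost surely.

Now suppose that, for some $c$, one has $B_n\le C$ for all $n\ge3$. Put $S:=\{l\ge3:w_l\ge1/\ln l\}$ and $n_k:=3^{2^k}$. If $l\notin S$ and $n_k\le l<n_{k+1}$, then $w_l^2\le2b_{n_{k+1},l}/\ln n_k$. Taking expectations and summing, we obtain

$$\sum_{l\notin S}w_l^2<\infty\quad\text{almost surely}. \tag{3.9}$$

Furthermore, $\sum_{l\le n}P(w_l\ge1/\ln n)\le C\ln n$. Together with the monotonicity assumption, this shows that $p_l:=P(l\in S)$ satisfies

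$$\sum_{l\le n}p_l\le C\ln n,\qquad p_n\le\frac{C\ln n}n. \tag{3.10}$$

Color the positive integers independently and uniformly with $N\ge8C$ colors. Let $S'$ be the part of $S$ with a given color. Let $\Gamma_l$ be the set of integers $r$ such that $r$ or $2r$ is a linear combination of the elements of $S'\cap[1,l)$ with coefficients in $\{0,\pm1,\pm2\}$. Call $l$ *bad* if $l\in S'\cap\Gamma_l$.

The sets $\Gamma_l$ increase with $l$, and $\Gamma_l$ is independent of the event $\{l\in S'\}$. By (3.10),

$$E|\Gamma_{2n}|\le2E\,5^{|S'\cap[1,2n)|}\le2\exp\Big\{\frac{4C}N\ln(2n)\Big\}\le2(2n)^{1/2}.$$

So the expected number of bad integers in $[n,2n)$ is at most

$$\max_{n\le l<2n}p_l\cdot E|\Gamma_{2n}|\lesssim n^{-1/2}\ln n.$$

Summing over dyadic $n$, we see that almost surely only finitely many integers are bad.

Remove the bad integers. The rest of $S'$ satisfies no nontrivial linear relation with coefficients in $\{0,\pm1,\pm2\}$, since the largest element in such a relation would be bad. If this remaining set is infinite, form over it the Riesz product $\rho=\prod_l(1+\cos l\theta)\,d\theta/2\pi$. This is a probability measure with $\rho^{\rm ft}(l)=1/2$ and $\rho^{\rm ft}(l-l')=1/4$ for distinct $l,l'$ in the set.

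The functions $e^{\mathrm il\theta}-1/2$ are therefore orthogonal in $L^2(\rho)$, and their moduli lie between $1/2$ and $3/2$. Bessel's inequality, applied to the indicator of a point, shows that $\rho$ has no atoms.

Let $\lambda$ be the convolution of the measures $\delta_0-2\rho$ over the infinite color classes, with $\lambda=\delta_0$ if there are none. Then $\lambda-\delta_0$ has no atoms, and $\lambda^{\rm ft}$ vanishes at all but finitely many points of $S$. By (3.9), $\sum_lw_l^2|\lambda^{\rm ft}(l)|^2<\infty$. Hence $w(2c)$ is not a Wiener weight. □

**Remark 3.3.** Suppose that the observations are recorded independently, with nonincreasing probabilities $p_l$ and standard normal errors. For i.i.d. $X_l$, consistency requires only $\sum_lp_l=\infty$. For ergodic $X$, the exact condition for the one-dimensional marginal is

$$\limsup_{n\to\infty}\frac{p_1+\dots+p_n}{\ln n}=\infty.$$

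Thus $p_l=1/l$ separates the two models. For $p_l=l^{-2/3}$, almost surely only finitely many consecutive pairs are recorded, so $(W_1)$ holds and $(W_2)$ fails.

The weights in (2.1) may be negative, unlike those in [6]. Our last theorem shows that this freedom is needed. The proof combines Kronecker sets, used for recurrence problems by Griesmer [18], with the Chebyshev approximation of the Boolean OR function due to Nisan & Szegedy [19].

**Theorem 3.4.** Let $d=1$. There is a set $S$ of positive integers with the following properties, when $Y_l$ is recorded with a standard normal error for $l\in S$ and is not recorded otherwise.

(a) Condition $(W_1)$ holds, so that $\hat\alpha_{jk}\to\alpha_{jk}$ almost surely for every stationary ergodic $X$.

(b) There is a stationary ergodic Gaussian process $X$ for which no estimator $\tilde\alpha_{jk}=\sum_{l\in S,\,l\le n}a_{nl}Z_{l,jk}$, with deterministic weights $a_{nl}\ge0$ summing to one, converges in probability to $\alpha_{jk}$. This holds for every $j$ and $k$.

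**Proof.** By [20, Section 5.2], there is a Cantor set $K\subset\mathbb T$ that is a Kronecker set. This means that every continuous function of modulus one on $K$ is a uniform limit of functions $e^{\mathrm il\theta}$, $l\in\mathbb Z$. Let $\rho$ be an atomless probability measure on $K$, and put

$$r_l:=\int\cos(l\theta)\,d\rho(\theta),\qquad S:=\{l\ge1:r_l\ge1/2\}.$$

(a) Fix $\delta,\eta\in(0,1]$. Choose an integer $R\ge40/\eta$ and put $N:=20R$. Choose $L$ so large that

$$F(\theta):=\Big|\frac1L\sum_{l=1}^Le^{\mathrm il\theta}\Big|^2\le\frac12\quad\text{for }\delta/N\le|\theta|\le\pi,$$

and let $\tau:=1/(20RLN)$.

By cutting the circle at points outside $K$, split $K$ into disjoint compact sets $K_1,\dots,K_N$ with $\rho(K_i)\le2/N$. Let $\chi_i(\theta)$ equal $e^{\mathrm i\theta}$ on $K_i$ and $1$ on the rest of $K$. For $i<N$, choose an integer $m_i$ with $|e^{\mathrm im_i\theta}-\chi_i(\theta)|\le\tau$ on $K$, and put $m_N:=1-\sum_{i<N}m_i$. Since $\prod_i\chi_i(\theta)=e^{\mathrm i\theta}$,

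$$|e^{\mathrm im_i\theta}-1|\le N\tau\quad\text{on }K\setminus K_i,\qquad i=1,\dots,N. \tag{3.11}$$

Define $x(\theta):=N^{-1}\sum_iF(m_i\theta)$. Then $0\le x\le1$ and $x(0)=1$. If $\delta\le|\theta|\le\pi$, some $m_i\theta$ has distance at least $\delta/N$ from $2\pi\mathbb Z$, because $\sum_im_i=1$. In that case $x(\theta)\le x_0:=1-1/(2N)$.

Let $T_R$ be the Chebyshev polynomial of degree $R$, and put

$$H(\theta):=T_R(x(\theta)/x_0)\big/T_R(1/x_0).$$

Since $T_R$ is convex on $[1,\infty)$ and $T_R'(1)=R^2$, one has $T_R(1/x_0)\ge1+R^2/(2N)\ge1/\eta$. Hence $H(0)=1$, $|H|\le1$, and $|H(\theta)|\le\eta$ for $\delta\le|\theta|\le\pi$.

Every frequency of $H$ has the form $l=k_1m_{i_1}+\dots+k_Rm_{i_R}$ with $|k_1|,\dots,|k_R|<L$. By (3.11), $|e^{\mathrm il\theta}-1|\le1/20$ on $K$ outside a set of $\rho$-measure at most $2R/N=1/10$.

There are also arbitrarily large positive integers $l_0$ with $|e^{\mathrm il_0\theta}-1|\le1/20$ on all of $K$. Indeed, infinitely many characters are needed to approximate all unimodular constants near $1$, and the inequality is unchanged by $l_0\mapsto-l_0$. For such $l_0$ and every frequency $l$ of $H$,

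$$r_{l_0+l}\ge\frac9{10}\cdot\frac9{10}-\frac1{10}>\frac12.$$

Thus, for large $l_0$, the polynomial $A(\theta):=e^{-\mathrm il_0\theta}H(\theta)$ has its coefficients $a_l$ supported in $S$. Parseval's identity gives $\sum_l|a_l|^2\le\eta^2+\delta/\pi$. Letting $\delta,\eta\to0$ verifies Lemma 2.2(iii) for the indicator of $S$. Each $w(c)$ is a positive multiple of this indicator, so $(W_1)$ holds.

(b) Let $(X_l)_{l\in\mathbb Z}$ be the centered stationary Gaussian process with covariances $r_l$. Its spectral measure has no atoms, so it is ergodic [21, Chapter 14].

As $\varphi_{jk}$ is not constant, there is a Hermite polynomial $He_q$ with $q\ge1$ and $\beta:=E[\varphi_{jk}(X_0)He_q(X_0)]\ne0$. From $E[He_q(X_0)\mid X_l]=r_l^qHe_q(X_l)$, one obtains

$$\big|E[\tilde\alpha_{jk}He_q(X_0)]\big|=|\beta|\sum_la_{nl}r_l^q\ge2^{-q}|\beta|.$$

The variables $\tilde\alpha_{jk}$ are bounded uniformly in $n$. If they converged in probability to a constant, the left side would tend to zero. This is a contradiction. □

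## 4. Conclusion

For independent errors with known laws satisfying (1.2) and (1.3), the law of $d$ consecutive values of an arbitrary stationary ergodic process can be estimated consistently exactly when $(W_d)$ holds. In that case, a truncated Meyer wavelet estimator with signed weights and a data-driven resolution satisfies

$$\lim_{n\to\infty}E\|\hat f_n-f_X\|_p=0,\qquad1\le p<\infty,$$

for every density in a given totally bounded subset of $L^p$, and it also converges almost surely. The condition agrees with that of Delaigle & Meister [3] for nondecreasing scales and is strictly stronger in general. Convergence rates, which require quantitative assumptions on the dependence, are not considered here.
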